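# An H-theorem for the TAP free energy of equilibrated and aged mean field glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise-averaged local magnetisations of a mean field spin glass obey equations with memory, and they do not follow the gradient of the TAP free energy. We ask whether this free energy nevertheless decreases along their trajectory. We consider mixed $p$-spin models with spherical spins (Langevin dynamics) or Ising spins (Glauber dynamics), at any positive temperature and on time intervals that do not grow with the size $N$. We prove that it decreases, up to a vanishing error, when the initial configuration is a typical equilibrium one. Up to an arbitrarily small error, the same holds for configurations aged from any initial condition, outside a set of waiting times of bounded measure. For spherical spins the decrease is bounded below in terms of the spectral edge of the TAP Hessian. In the pure spherical model with $p\ge3$ this bound becomes an equality throughout the structural relaxation as $T\downarrow T_d$. Some condition on the initial state is necessary: after a quench of the $p=2$ spherical model in a weak field, the TAP free energy rises.

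---

The relaxation of a glass is often pictured as a descent in a free energy landscape. In mean field models both ingredients of this picture have an exact meaning. The landscape is the free energy $\Gamma(m)$ of Thouless, Anderson and Palmer (TAP) [1,2]. The moving point is the vector $m_i(t)=\langle s_i(t)\rangle$, averaged over the thermal noise at fixed couplings and fixed initial configuration. In the study of liquids this is called the isoconfigurational average [3].

Biroli [4] derived the equations of motion of $m(t)$ for the spherical $p$-spin model. He found that the Onsager term is retarded, so that the motion is not a gradient descent. The landscape reappears only at long times, when the motion is a descent perturbed by vanishing, history-dependent forces. This agrees with the description of ageing in terms of flat directions [5].

A trajectory can miss the steepest slope and still go downhill. **Does $\Gamma(m(t))$ decrease with time?** The usual H-theorem does not decide this, since it concerns the free energy of the whole probability distribution, which is not a function of $m$. The memory term of [4] has no evident sign. We know of no earlier treatment of the question.

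In this article we prove the following, always taking $N\to\infty$ at fixed times.

1. For spherical and Ising spins, at every $T>0$, $\Gamma(m(t))$ decreases for most initial configurations of any ensemble with small entropy production, up to a correspondingly small error (Theorem 1). This covers the Gibbs measure in every phase, and aged systems at most waiting times (Theorem 3).
2. For spherical spins there is an explicit lower bound on the decrease. In the pure model with $p\geq3$, started in equilibrium, it is attained throughout the decay from the plateau as $T\downarrow T_d$. That decay is then carried by the softest modes of the TAP Hessian (Theorem 2).
3. Monotonicity fails for a random initial condition in the $p=2$ spherical model at $T<1$ in a weak field (Theorem 4).

The mechanism is Jensen's inequality. The thermal noise spreads the magnetisations over a number of directions of order $N$, and on average over so many directions $\Gamma$ is convex at every point.

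Several ingredients have precedents. Positivity of the bulk of the TAP Hessian was discussed by Plefka [6]. It was proved for the SK model along Bolthausen's iterates in [7], where it is also shown that $\Gamma$ need not be convex. The closest work is that of Subag [8]. He controlled the spherical Hessian uniformly in the ball and used this to bound the energy gained along many orthogonal directions. The function $A(q)$ below is his, and $A(1)$ is the algorithmic threshold in zero field [9]. A TAP free energy is known to stay constant along the trajectory of an optimal algorithm [10], and the Sudakov–Fernique inequality was applied to TAP Hessians in [11]. We also use semigroup interpolation [12], and the idea that small entropy production forces approximate equilibrium [13].

Section I establishes the convexity property, and section II derives the H-theorem from it. Section III examines the dynamical transition, ageing and the quench. Section IV concludes. Two computations are placed in appendices.

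## I. Static TAP free energy

### A. Models and notation

The Hamiltonian is

$$H(s)=-h\sum_i s_i+\sum_{p=2}^{P}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p},\qquad \xi(q)=\sum_{p=2}^P\gamma_p^2q^p, \tag{1}$$

with independent standard Gaussian couplings. Spherical spins satisfy $|s|^2=N$, and the inner sum runs over all indices. For Ising spins it runs over distinct indices, so that $H$ is multilinear. The pure model has $\xi(q)=q^p/2$.

We regard $H$ as a polynomial on the ball $|m|^2\le N$. We write $q=|m|^2/N$, $\beta=1/T$, $\mathrm{tr}=\mathrm{Tr}/N$, and $\|\cdot\|$ for the operator norm. Constants $c$ do not depend on $N$. "With high probability" means with probability tending to one over the couplings. Errors $o(1)$ are uniform in configurations and magnetisations.

Let $K_J$ be the largest injective norm of the tensors $J/\sqrt N$. It is standard that $K_J$ has bounded mean and Gaussian tails of width $N^{-1/2}$. On the ball,

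$$\|\nabla^kH\|\le c\,(1+K_J)\,N^{1-k/2},\qquad k\le3. \tag{2}$$

Outside Appendix B we work on the event $K_J\le c$.

The TAP free energies per spin, for spherical and Ising spins, are

$$\Gamma_S=\frac{H(m)}N-\frac T2\ln(1-q)-\Theta(q),\qquad \Gamma_I=\frac{H(m)}N+\frac TN\sum_i\phi(m_i)-\Theta(q), \tag{3}$$

where

$$\Theta(q)=\tfrac\beta2\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big],\qquad \phi(z)=\tfrac{1+z}2\ln\tfrac{1+z}2+\tfrac{1-z}2\ln\tfrac{1-z}2 .$$

We write $\Gamma$ for either of them. For spherical spins define

$$A(q)=\int_0^q\sqrt{\xi''},\qquad \Psi(m)=\frac{H(m)}N+A(q),\qquad \lambda(q)=\frac{T}{1-q}\Big(1-\beta(1-q)\sqrt{\xi''(q)}\Big)^2 .$$

Differentiation in $q$ gives

$$\Gamma_S(m)=\Gamma_S(0)+\Psi(m)+\frac12\int_0^q\lambda . \tag{4}$$

The number $\lambda(q)\geq 0$ is the lower edge of the semicircular bulk of $N\nabla^2\Gamma_S$. We shall repeatedly use

$$N\nabla^2F(q(m))=2F'(q)+4F''(q)\,mm^T/N . \tag{5}$$

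Since $0\le qA''(q)\le c\sqrt{\xi''(q)}$, the function $\Psi$ is $C^2$, including at the origin.

### B. Curvature of the free energy landscape

We first bound the energy Hessian from below, on average over $N$ directions. Each direction may be paired with its own diagonal matrix, which is what Ising spins require.

**Lemma 1.** *Fix $a>0$. Let $\mathcal D$ be a deterministic set of at most $N^{aN}$ lists $(D_1,\dots,D_N)$ of diagonal matrices $D_i\ge1/N$. With high probability,*

$$\sum_{i=1}^N v_i^T\big[\nabla^2H(m)+D_i+\xi''(q)\,\mathrm{tr}D_i^{-1}\big]v_i\ \ge\ -c\sqrt{N\ln N} \tag{6}$$

*for all $m$ in the ball, all lists in $\mathcal D$, and all matrices $V=(v_1,\dots,v_N)$ with $\|V\|\le1$.*

*Proof.* Fix $m$ and a list. Let $Z$ be the supremum over $V$ of minus the left side, and put $\sigma^2=\xi''(q)$.

Suppose first that all indices are summed in (1). Let $W$ denote a GOE matrix with off-diagonal variance $1/N$. By rotation invariance, the block of $\nabla^2H(m)$ orthogonal to $m$ has the law of the same block of $\sigma W$. Hence we can write $\nabla^2H(m)=\sigma W+R$, with $R$ of rank at most two and $\mathbb E\|R\|\le c$.

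For unit vectors, $\mathbb E(v^TWv-u^TWu)^2\le4|u-v|^2/N$. With $g$ a standard Gaussian vector, the Sudakov–Fernique inequality therefore gives

$$\mathbb E\max_{|v|=1}\big[-\sigma v^TWv-v^TD_iv\big]\le\mathbb E\max_{v\in\mathbb R^N}\Big[\frac{2\sigma\, g\cdot v}{\sqrt N}-v^TD_iv\Big]=\sigma^2\,\mathrm{tr}D_i^{-1}.$$

The first maximum has variance $O(1/N)$. Its excess over $\sigma^2\mathrm{tr}D_i^{-1}$ thus has a positive part of mean $O(N^{-1/2})$. Since $|v_i|\le1$ and $|\mathrm{Tr}\,V^TRV|\le2\|R\|$, we obtain $\mathbb EZ\le c\sqrt N$. As $Z$ is convex in the couplings, Jensen's inequality gives the same bound when repeated indices are omitted.

The expression $\mathrm{Tr}\,V^T\nabla^2H(m)V$ is linear in $J$, with a coefficient vector of length at most $c\|VV^T\|_{HS}/\sqrt N\le c$. So $Z$ is $c$-Lipschitz in $J$, and $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/c}$.

Take $u$ to be a large multiple of $\sqrt{N\ln N}$. Apply a union bound over $\mathcal D$ and over a net of the ball with mesh $N^{-2}$ and at most $N^{3N}$ points. By (2) and $\mathrm{tr}D_i^{-1}\le N$, moving $m$ to the net changes the left side of (6) by $o(1)$. ∎

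**Proposition 2.** *The following hold with high probability.*

*(i) For spherical spins, for all $m$ with $q<1$ and all $N\times N$ matrices $V$,*

$$\mathrm{Tr}\,V^T\nabla^2\Psi\,V\ge-o(1)\|V\|^2,\qquad \mathrm{Tr}\,V^T\Big[\nabla^2\Gamma_S-\frac{\lambda(q)}N\Big]V\ge-o(1)\|V\|^2. \tag{7}$$

*(ii) For Ising spins, fix $K$. For all $m\in(-1,1)^N$, all $r_i\in[0,1]$, and all $V$ with $\|V\|\le K$ and $m+v_i\in[-1,1]^N$,*

$$\sum_ir_i\big[\Gamma_I(m+v_i)-\Gamma_I(m)-\nabla\Gamma_I(m)\cdot v_i\big]\ge-o(1). \tag{8}$$

*Proof.* (i) In Lemma 1 take every $D_i$ equal to the scalar $d$, where $d$ ranges over the positive multiples of $1/N$ up to $\sqrt{\xi''(1)}+1$. For given $m$ choose $d\in[\sigma,\sigma+1/N]$, with $\sigma^2=\xi''(q)$. Then $d+\sigma^2/d\le2\sigma+1/N$, so

$$\mathrm{Tr}\,V^T[\nabla^2H+2\sigma]V\ge-c\sqrt{N\ln N}\,\|V\|^2 .$$

Now use (5). For both $\Psi$ and $\Gamma_S$ the coefficient of the rank one term is bounded below, and this gives (7).

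(ii) Fix $\kappa\in(0,1)$. Let $S_i$ be the set of $j$ with $|(v_i)_j|>\kappa$, so that $|S_i|\le K^2/\kappa^2$. Let $\ell_j$ be $1-m_j^2+2\kappa$ rounded up to a multiple of $\kappa$. Define

$$(D_i)_{jj}=T/\ell_j\quad(j\notin S_i),\qquad (D_i)_{jj}=T\quad(j\in S_i).$$

As $m$ and $V$ vary, the list $(D_i)$ takes at most $N^{aN}$ values, with $a=a(K,\kappa)$. For large $N$ we have $\mathrm{tr}D_i^{-1}\le\beta(1-q+4\kappa)$.

Since $\phi''(z)=1/(1-z^2)$, we have $T\phi''\ge(D_i)_{jj}$ between $m_j$ and $m_j+(v_i)_j$. The Taylor remainder of $T\sum_j\phi(m_j)$ is therefore at least $\frac12v_i^TD_iv_i$.

The other part of $N\Gamma_I$ is $H-N\Theta$. Its third derivative has norm $O(N^{-1/2})$. By (5), its Hessian is $\nabla^2H+\beta(1-q)\xi''(q)$ plus a rank one matrix of bounded norm. Hence $2N$ times the left side of (8) is at least

$$\sum_ir_i\,v_i^T\big[\nabla^2H+D_i+\xi''(q)\,\mathrm{tr}D_i^{-1}\big]v_i-c\kappa N-c\sqrt N,$$

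with $c$ independent of $\kappa$. Apply Lemma 1 to the columns $\sqrt{r_i}\,v_i/K$. Then let $N\to\infty$, followed by $\kappa\to0$. ∎

These bounds hold at every $m$, whether or not $m$ solves the TAP equations or satisfies Plefka's condition.

## II. Dynamical evolution of the TAP free energy

### A. Formalism

On the sphere, $\partial g=(\partial_ig)_i$ denotes the spherical gradient. The Langevin generator is $L=T\Delta-\partial H\cdot\partial$.

On the cube, $\partial_ig=\frac12(g|_{x_i=1}-g|_{x_i=-1})$, and $x^i$ denotes $x$ with spin $i$ flipped. The Glauber generator is

$$Lg=\sum_ir_i(x)\,[g(x^i)-g(x)],\qquad r_i(x)=\big(1+e^{\beta(H(x^i)-H(x))}\big)^{-1}.$$

Both dynamics are reversible for the Gibbs measure $\mu$. Their Dirichlet form is

$$\mathcal E(f,g)=-\int fLg\,d\mu=\sum_i\int b_i\,\partial_if\,\partial_ig\,d\mu,$$

with $b_i=T$ on the sphere and $b_i=2r_i$ on the cube.

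Let $P_t=e^{tL}$. The magnetisation reached from the configuration $x$ is $m_t(x)=\langle s(t)\rangle=(P_ts)(x)$. Its response to the initial configuration is the matrix $G_t(x)$ with columns $\partial_im_t(x)$.

Put $[g]=\max_x|\partial g(x)|$. Then

$$[P_tg]\le e^{ct}[g],\qquad\text{and hence}\qquad\|G_t\|\le e^{ct}. \tag{9}$$

On the sphere this is the Bakry–Émery gradient bound [12], since the spherical Hessian of $H$ is bounded by (2). For the cube it is proved in Appendix A. The second inequality is the first one applied to linear functions. In both cases $|Ls|\le c\sqrt N$, so $|\dot m_t|\le c\sqrt N$.

Two further facts will be needed on the sphere. First, at fixed $x$ and bounded $t$,

$$\mathrm{Var}\,g(s(t))=2T\int_0^tP_u|\partial P_{t-u}g|^2\,du\le c\,[g]^2. \tag{10}$$

Second, $s\cdot Ls=-T(N-1)$. Writing $m=s-(s-m)$ in $\dot q=2m\cdot\langle Ls\rangle/N$ and using Cauchy–Schwarz gives

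$$\frac d{dt}(1-q)\ge2T(1-1/N)-c\sqrt{1-q}.$$

Thus, for every $t_0>0$, $1-q(m_t(x))$ is bounded away from zero, uniformly in $x$, $N\geq2$ and $t\ge t_0$.

### B. An inequality valid for every initial condition

Let $\Phi$ be a $C^2$ function of the magnetisation. Differentiating $P_u[\Phi(m_{t+\delta-u})]$ in $u$ gives

$$P_\delta[\Phi(m_t)]-\Phi(m_{t+\delta})=\int_0^\delta P_u\,\mathcal B_{t+\delta-u}\,du,\qquad \mathcal B_t=L\Phi(m_t)-\nabla\Phi(m_t)\cdot Lm_t . \tag{11}$$

On the sphere,

$$\mathcal B_t=T\,\mathrm{Tr}\,G_t^T\,\nabla^2\Phi(m_t)\,G_t. \tag{12}$$

On the cube,

$$\mathcal B_t=\sum_ir_i\big[\Phi(m_t+v_i)-\Phi(m_t)-\nabla\Phi(m_t)\cdot v_i\big],\qquad v_i=m_t(x^i)-m_t(x)=-2x_i\,\partial_im_t .$$

For $t>0$, $m_t$ lies in the interior of the ball or of the cube, where $\Gamma$ is smooth. By (9), these expressions are exactly the ones bounded in Proposition 2. Since $q$ is convex, we have proved the following.

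**Proposition 3.** *Fix $t_1$. Let $\Phi$ be $\Gamma_I$ for Ising spins, or one of $\Gamma_S,\Psi,q$ for spherical spins. With high probability, for every configuration $x$ and all $0<t<t+\delta\le t_1$,*

$$\Phi(m_{t+\delta}(x))\le P_\delta[\Phi(m_t)](x)+o(1). \tag{13}$$

### C. The H-theorem

To turn (13) into monotonicity we must remove $P_\delta$ from its right side. For an ensemble $\nu=\rho\mu$ of initial configurations put

$$I(\nu)=4\,\mathcal E(\sqrt\rho,\sqrt\rho).$$

This vanishes for $\nu=\mu$. It is at most the entropy production rate $\mathcal E(\rho,\ln\rho)$.

**Lemma 4.** *If $[g]\le cN^{-1/2}$ and $\delta\le t_1$, then*

$$\int|P_\delta g-g|\,d\nu\le c'\Big(N^{-1/2}+\sqrt{I(\nu)/N}\Big). \tag{14}$$

*Proof.* Let $|\chi|\le1$. Then

$$|\partial_i(\chi\rho)|\le\bar\rho_i|\partial_i\chi|+2\sqrt{\bar\rho_i}\,|\partial_i\sqrt\rho|,$$

where $\bar\rho_i=\rho$ on the sphere and $\bar\rho_i=\frac12(\rho(x)+\rho(x^i))$ on the cube. On the cube, detailed balance gives $\int b_i\bar\rho_iF\,d\mu=\int b_iF\,d\nu$ for any $F$ independent of $x_i$. In both cases Cauchy–Schwarz yields

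$$\Big|\int\chi\,Lf\,d\nu\Big|=|\mathcal E(\chi\rho,f)|\le c\,[f]\big([\chi]+\sqrt{I(\nu)}\big).$$

Choose $f=\int_0^\delta P_ug\,du$, so that $y:=Lf=P_\delta g-g$. Choose $\chi=y/\sqrt{y^2+1/N}$. By (9), $[f]\le cN^{-1/2}$ and $[\chi]\le\sqrt N[y]\le c$. Since $\chi y\ge|y|-N^{-1/2}$, the claim follows. ∎

**Theorem 1.** *Fix $\xi$, $h$, $T>0$, $0<t_0<t_1$ and $\epsilon>0$. There is $\eta>0$ such that, with high probability, the following holds for every $\nu$ with $I(\nu)\le\eta N$. For all $x$ outside a set of $\nu$-measure at most $\epsilon$,*

$$\Gamma(m_{t'}(x))\le\Gamma(m_t(x))+\epsilon\qquad\text{for all }t_0\le t\le t'\le t_1 . \tag{15}$$

*For spherical spins the same inequality holds for $\Psi$ and for $q$. Consequently*

$$\Gamma_S(m_t)-\Gamma_S(m_{t'})\ \ge\ \frac12\int_{q(m_{t'})}^{q(m_t)}\lambda(q)\,dq-\epsilon. \tag{16}$$

*Proof.* Let $\Phi$ be one of the functions in Proposition 3, and let $\kappa>0$. We choose $\Phi_\kappa$ within $\kappa$ of $\Phi$, with $|\nabla\Phi_\kappa|\le c_\kappa N^{-1/2}$ on the region visited after time $t_0$.

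- On the sphere, $\Phi_\kappa=\Phi$ will do, because $q$ stays away from 1.
- On the cube, replace $\phi$ by a polynomial approximation. Then also $\|\nabla^2\Phi_\kappa\|\le c_\kappa/N$.

The function $g=\Phi_\kappa(m_t)$ satisfies $[g]\le c_\kappa N^{-1/2}$. On the sphere this follows from the chain rule and (9). On the cube it follows from (9) and

$$|\partial_ig-\nabla\Phi_\kappa(m_t)\cdot\partial_im_t|\le c_\kappa|\partial_im_t|^2/N .$$

Proposition 3 and Lemma 4 now give, for each pair $t<t'$ in $[t_0,t_1]$,

$$\int\big[\Phi(m_{t'})-\Phi(m_t)\big]_+\,d\nu\le2\kappa+c_\kappa\sqrt\eta+o(1).$$

The same approximation and $|\dot m_t|\le c\sqrt N$ show that $t\mapsto\Phi(m_t(x))$ is equicontinuous, uniformly in $x$ and $N$. It therefore suffices to prove (15), with $\epsilon/2$, on a finite grid of times independent of $N$. Having fixed the grid, choose $\kappa$ and then $\eta$ small, and apply Markov's inequality to each pair of grid points.

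Finally, (16) follows from (4) and the inequality for $\Psi$. ∎

In summary, the magnetisations issued from a typical equilibrium configuration go downhill at every fixed positive time. No assumption is made on replica symmetry or on the speed of relaxation.

## III. Asymptotic analysis

### A. Equilibrium dynamics near the dynamical transition

We now show that (16) is attained. Take spherical spins with $\xi=q^p/2$, $p\ge3$ and $h=0$, and draw $x$ from $\mu$. Put

$$q_d=\frac{p-2}{p-1},\qquad T_d^2=\frac{p\,(p-2)^{p-2}}{2\,(p-1)^{p-1}}.$$

The equilibrium correlation function solves the mode coupling equation [14]

$$C'(t)=-TC(t)-\beta\int_0^t\xi'(C(u))\,C'(t-u)\,du,\qquad C(0)=1. \tag{17}$$

By [15, Proposition 1.4], its solution is strictly decreasing and tends to the largest $q\in[0,1)$ with $\beta^2\xi'(q)(1-q)\ge q$. This limit is $0$ for $T>T_d$ and $q_d$ for $T=T_d$.

Appendix B shows that, for $T\ge T_d$ and in probability,

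$$q(m_t)\to C(2t),\qquad \frac{H(m_t)}N\to e(t):=-\beta\xi(C(t))+\beta\int_0^t\xi'(C(2t-u))\,C'(u)\,du. \tag{18}$$

Thus $\Psi(m_t)\to\psi(t):=e(t)+A(C(2t))$. By (4), the gap in (16), apart from $\epsilon$, is $\psi(t)-\psi(t')$. For $T>T_d$ define $t_d$ by $C(2t_d)=q_d$. The times $t\ge t_d$ are those of the structural relaxation.

We also want to know which modes carry this relaxation. Equations (11) and (12) with $\Phi=q$ give

$$-\frac d{dt}\int q(m_t)\,d\mu=\frac{2T}N\int\mathrm{Tr}\,G_t^TG_t\,d\mu .$$

The right side is a sum over the eigenvectors of the TAP Hessian. Fix $\kappa>0$. Let $\Pi_t$ project on the eigenvectors of $N\nabla^2\Gamma_S(m_t)$ with eigenvalue at least $\lambda(q(m_t))+\kappa$.

**Theorem 2.** *In this setting, for $T>T_d$:*

*(i) $0\le\psi(t)\le\psi(t_d)$ for all $t\ge t_d$, and $\psi(t_d)\to0$ as $T\downarrow T_d$.*

*(ii) For each fixed $t'>t_d$, with high probability,*

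$$\frac{2T}N\int_{t_d}^{t'}dt\int\mathrm{Tr}\,G_t^T\Pi_tG_t\,d\mu\le\frac{2\psi(t_d)}\kappa+o(1). \tag{19}$$

*Without $\Pi_t$, the left side converges to $q_d-C(2t')$.*

*Proof.* By Theorem 1, $\psi$ is non-increasing. Let $q_\infty=\lim_{t\to\infty}C(t)$. Dominated convergence in (18) gives

$$e(\infty)=-\beta\big[\xi(q_\infty)+(1-q_\infty)\xi'(q_\infty)\big].$$

For $T>T_d$ we have $q_\infty=0$, so $\psi(\infty)=0$. This proves the inequalities in (i).

At $T=T_d$ we have $\beta(1-q_d)\sqrt{\xi''(q_d)}=1$. Therefore

$$-e(\infty)=\sqrt{\xi''(q_d)}\Big[\frac{q_d^2}p+q_d(1-q_d)\Big]=\frac2p\,q_d\sqrt{\xi''(q_d)}=A(q_d),$$

and again $\psi(\infty)=0$.

Given $\epsilon>0$, choose $t_*$ with $\psi(t_*)<\epsilon$ at $T=T_d$. At this temperature $C(2t_*)>q_d$. By Gronwall's lemma, $C$ and $C'$ depend continuously on $T$ on bounded time intervals. So both strict inequalities persist for $T$ slightly above $T_d$. Then $t_d>t_*$ and $\psi(t_d)<\epsilon$, which proves (i).

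For (ii) put $X=N\nabla^2\Gamma_S-\lambda(q)$. The second inequality of (7), applied to $V=(1-\Pi_t)G_t$, gives

$$\mathrm{tr}\,G_t^TXG_t\ge\kappa\,\mathrm{tr}\,G_t^T\Pi_tG_t-o(1).$$

By (4) and (5), $X-N\nabla^2\Psi$ has rank at most one and bounded norm. Integrating (11) against $\mu$, with $\Phi=\Psi$, we obtain

$$\psi(t_d)-\psi(t')\ge\kappa T\int_{t_d}^{t'}dt\int\mathrm{tr}\,G_t^T\Pi_tG_t\,d\mu-o(1).$$

Since $\psi(t')\ge0$, this is (19). The last statement follows from (18). ∎

As $T\downarrow T_d$, the magnetisation therefore returns to the origin along the curve $H(m)/N=-A(q)$, for every $0<q\le q_d$. This is the energy profile of Subag's optimisation algorithm [8], traversed backwards. Modes a fixed distance above the edge of the TAP Hessian make a vanishing contribution to the decay.

### B. Non equilibrium dynamics

#### 1. Aged initial conditions

Reference [4] proposes to restart the magnetisations from a configuration reached after a long evolution. Let the system start from an arbitrary configuration, which may depend on the couplings. Let $\nu_w$ be the law of $s(w)$, and put

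$$f(w,t)=\int\Gamma(m_{t-w}(x))\,d\nu_w(x).$$

**Theorem 3.** *For spherical or Ising spins and any $T>0$, the following hold with high probability for every starting configuration.*

*(i) Fix $t_0,t_1,\epsilon$. The conclusions of Theorem 1 hold for $\nu=\nu_w$, for all $w\ge1$ outside a set whose Lebesgue measure is bounded independently of $N$ and of the starting configuration.*

*(ii) Fix $1<a<b$ and $W>1$. With $c$ independent of $W$,*

$$\frac1{\ln W}\int_1^W\big[f(w,bw)-f(w,aw)\big]\frac{dw}w\le\frac c{\ln W}+o(1). \tag{20}$$

*Proof.* (i) The relative entropy $D(\nu_w|\mu)$ decreases at rate at least $I(\nu_w)$. Hence $\int_1^\infty I(\nu_w)\,dw\le D(\nu_1|\mu)$.

We claim that $D(\nu_1|\mu)\le cN$. On the cube this follows from $\mu(x)\ge e^{-cN}$. On the sphere we use the logarithmic Harnack inequality [12, section 5.6]. Under the curvature bound used in (9), it gives

$$D\big(P_1(x,\cdot)\,\big|\,P_1(y,\cdot)\big)\le c\,\mathrm{dist}(x,y)^2\le cN .$$

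Average over $y\sim\mu$ and use the convexity of $D$.

It follows that $I(\nu_w)\le\eta N$ outside a set of measure $c/\eta$, and Theorem 1 applies.

(ii) Integrating (13) against $\nu_w$ gives $f(w,t)\le f(w',t)+o(1)$ for $w<w'<t\le bW$. With $F(w)=f(w,aw)$, this yields $f(w,bw)\le F(bw/a)+o(1)$. For $w\ge1$, $|F(w)|$ is bounded by a constant depending on $a$. Hence

$$\int_1^W\big[F(bw/a)-F(w)\big]\frac{dw}w\le2\ln(b/a)\,\sup_{w\ge1}|F|,$$

which proves (20). ∎

Part (i) concerns finite time differences, and part (ii) the ageing regime. In particular, if $f(w,aw)$ has a scaling limit as $N\to\infty$ and then $w\to\infty$, that limit is non-increasing in $a$.

#### 2. Quench in a weak field

The hypothesis on $\nu$ in Theorem 1 cannot be dropped, even for a uniformly random initial configuration. We use the solution of the $p=2$ model [16].

**Theorem 4.** *Take spherical spins with $\xi=q^2/2$ and $0<T<1$, and let $x$ be uniform on the sphere. For every $\epsilon>0$ and all sufficiently small $h\ne0$, there are times $0<t<t'$, independent of $N$, such that with probability tending to one*

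$$\Gamma_S(m_{t'})-\Gamma_S(m_t)\ge\frac12\int_{(1-T)^2}^{1-T}\lambda(q)\,dq-\epsilon. \tag{21}$$

*The integral is strictly positive.*

*Proof.* Write $H=-\frac12s^TMs-h\mathbf 1\cdot s$, where $M$ is a GOE matrix with spectral edge 2. In Itô form the dynamics is

$$ds=\big(Ms+h\mathbf 1-z(s)s\big)\,dt+\sqrt{2T}\,(1-ss^T/N)\,dB,\qquad z=T(1-1/N)-s\cdot\nabla H/N .$$

By (10), $z(s(t))$ has variance $O(1/N)$. Replace it by its mean $\bar z(t)$ and drop the term $ss^T/N$. By Gronwall's lemma this changes $s(t)$ by $O(1)$ in mean square, which is negligible compared with $N$. The equation is now linear.

Let $\rho_{sc}$ be the semicircle law on $[-2,2]$, and put

$$\omega(t)=\exp\Big(2\int_0^t(\bar z-2)\Big),\qquad k(t)=\int e^{2(y-2)t}\rho_{sc}(dy).$$

The function $k$ is decreasing, $k(t)\asymp t^{-3/2}$ at infinity, and $\int_0^\infty k=\frac12$.

Locally uniformly in $u$, we have $x^Te^{uM}\mathbf 1/N\to0$, while $x^Te^{uM}x/N$ and $\mathbf 1^Te^{uM}\mathbf 1/N$ tend to $\int e^{uy}\rho_{sc}(dy)$. The squared mean and the total variance of the linear process therefore give, in the limit,

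$$\omega q=k(t)+h^2\int_0^t\!\!\int_0^tk\Big(t-\frac{u+v}2\Big)\sqrt{\omega(u)\omega(v)}\,du\,dv,\qquad \omega\,(1-q)=2T\,k*\omega. \tag{22}$$

The sum of these equations is a Volterra equation for $\omega\ge k>0$. By Gronwall's lemma its solution is unique and continuous in $h$. So at each fixed time, $q(m_t)$ and $H(m_t)/N$ converge in probability to continuous functions of $h$.

*The low point.* For $h=0$ we have $q=k/\omega$ and $\omega=\sum_{n\ge0}(2T)^nk^{*(n+1)}$. In each convolution keep only the $n+1$ disjoint regions where one argument exceeds $t/2$. Since $k$ is decreasing,

$$\liminf_{t\to\infty}k^{*(n+1)}(t)/k(t)\ge(n+1)2^{-n}.$$

Summing over $n$ gives $\limsup q\le(1-T)^2$. Also $A(q)=q$, and the limit of $\Psi(m_t)$ is

$$\frac{q}{2k(t)}\int(2-y)e^{2(y-2)t}\rho_{sc}(dy),$$

which tends to zero as $t\to\infty$. By (4) and continuity in $h$, there is a time $t$ such that, for all small $h$, the limit of $\Gamma_S(m_t)$ is at most

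$$\Gamma_S(0)+\frac12\int_0^{(1-T)^2}\lambda+\frac\epsilon3 .$$

*The later rise.* Fix such an $h\ne0$. The first equation in (22) gives, for large $u$,

$$\omega(u)\ge h^2k(u)\Big(\int_0^u\sqrt k\Big)^2\ge c/u,\qquad c>0.$$

Thus $\int_0^\infty\omega=\infty$. The second equation gives $\int_0^u\omega(1-q)\le T\int_0^u\omega$. Together these imply $\limsup q\ge1-T$.

Moreover $\Psi\ge-|h|-o(1)$ on the whole ball. By (4), at some $t'>t$ the limit of $\Gamma_S(m_{t'})$ is at least

$$\Gamma_S(0)+\frac12\int_0^{1-T}\lambda-|h|-\frac\epsilon3 .$$

Taking $|h|<\epsilon/3$ proves (21). The integral is positive because $\lambda$ vanishes only at $q=1-T$. ∎

In this example different noise histories first separate, which lowers $q$. The field then brings them back together. The interval in (21) lies in the region $q<1-T$, where Plefka's condition fails.

## IV. Conclusion

The magnetisations studied in [4] do not follow the gradient of the TAP free energy. For equilibrated and for most aged initial configurations, they nevertheless move downhill at every fixed positive time. The proof uses no equation of motion for $m$, so it applies to Ising spins as well as to spherical ones.

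On the sphere, (11) and (12) identify the equilibrium dissipation rate as the curvature of the landscape weighted by the response to the initial configuration. In the pure model, as $T\downarrow T_d$, this weight concentrates on the softest modes during the structural relaxation.

We have not decided whether monotonicity holds from the first instant of a quench in zero field. Nor do we know whether it can fail along a trajectory that always satisfies Plefka's condition.

Our results concern times that do not grow with $N$. Some such restriction is needed, at least for $\Psi$. For the pure spherical model with even $p\ge4$, in zero field and at low temperature, equilibrium lies below the threshold energy $-A(1)$ [17]. So $\Psi$ starts negative, while $m_t\to0$ and $\Psi\to0$ as $t\to\infty$ at fixed $N$.

## Appendix A: Gradient bound for Glauber dynamics

We prove (9) on the cube by a discrete Bakry–Émery computation. Put $\tau_j=-\tanh(\beta\,\partial_jH)$. Then

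$$Lg=\sum_j(\tau_j-x_j)\,\partial_jg,\qquad r_j=\tfrac12(1-x_j\tau_j),\qquad 1-\tau_j^2\le4r_j .$$

The product rule reads $\partial_i(fg)=f\partial_ig+g\partial_if-2x_i\partial_if\,\partial_ig$. For $u=P_tg$ and $w=\sum_i(\partial_iu)^2$ it gives

$$(\partial_t-L)w=-2w+2\sum_{i\ne j}\partial_iu\;\partial_i\tau_j\,\big(\partial_ju-2x_i\partial_i\partial_ju\big)-4\sum_{i\ne j}r_j(\partial_i\partial_ju)^2 .$$

Completing the square in $\partial_i\partial_ju$,

$$(\partial_t-L)w\le2\sum_{i\ne j}\partial_iu\;\partial_i\tau_j\;\partial_ju+\sum_i(\partial_iu)^2\sum_{j\ne i}\frac{(\partial_i\tau_j)^2}{r_j}.$$

Since $H$ is multilinear, $B_{ij}=\partial_i\partial_jH$ is its Euclidean Hessian, and $\|B\|\le c$ by (2). In particular $\sum_jB_{ij}^2\le c$ for each $i$, so the symmetric matrix $(B_{ij}^2)$ also has bounded norm.

The logarithm of $\cosh^{-2}$ is 2-Lipschitz. The mean value theorem therefore gives

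$$\partial_i\tau_j=-\beta(1-\tau_j^2)\big(B_{ij}+O(B_{ij}^2)\big).$$

It follows that the matrix $(\partial_i\tau_j)$ has bounded norm and that $\sum_j(\partial_i\tau_j)^2/r_j\le c$. Hence $(\partial_t-L)w\le cw$, and the maximum principle proves (9).

## Appendix B: Overlap and energy at equilibrium

We prove (18). Equation (17) was derived rigorously for Gibbs initial conditions and a soft spherical constraint in [18]. We need the hard constraint and also the energy of $m_t$, so we give a direct argument.

**Change of measure.** For $T\ge T_d$ we have $\beta^2\xi'(q)\le q/(1-q)$. Integration gives $\beta^2\xi(q)+q+\ln(1-q)\le0$ on $[0,1)$. Under this condition the partition function $\mathcal Z$ satisfies $N^{-1}\ln(\mathcal Z/\mathbb E\mathcal Z)\to0$ in probability [19].

Write $H=\sum_aJ_a\varphi_a$, so that $\sum_a\varphi_a(y)\varphi_a(z)=N\xi(y\cdot z/N)$. Let $\mathbb P^*$ be the planted law: $x$ is uniform and $J_a=J_a^0-\beta\varphi_a(x)$, with $J^0$ standard Gaussian and independent of $x$. Then

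$$H(y)=H^0(y)-\beta N\xi(x\cdot y/N),$$

and given $J$, the point $x$ has law $\mu$.

The density of the true law of $(J,x)$ with respect to $\mathbb P^*$ is $\mathbb E\mathcal Z/\mathcal Z$. So it suffices to prove (18) under $\mathbb P^*$ with exponentially small probability of failure.

**Concentration.** Duhamel's formula gives

$$\frac{\partial m_t}{\partial J_a}=-\int_0^t\big\langle G_{t-u}(s(u))\,\nabla\varphi_a(s(u))\big\rangle\,du. \tag{B1}$$

By (2) and (9), $m_t$ is $c$-Lipschitz in $J$ on the convex set $K_J\le c$, whose complement has exponentially small probability. On this set $m_t\cdot m_u/N$ and $H(m_t)/N$ are $cN^{-1/2}$-Lipschitz. They therefore concentrate exponentially around their means, which do not depend on $x$ by rotation invariance.

For all couplings, $\|G_t\|\le e^{c(1+K_J)t}$. The Gaussian tails of $K_J$ thus justify the integrations by parts below, and make the complement of this set negligible in all averages.

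Put $C_N(t)=\mathbb E^*[x\cdot m_t]/N$. Reversibility gives

$$\mathbb E^*[m_t\cdot m_u]/N=C_N(t+u),\qquad \mathbb E^*\langle\mathrm{tr}\,G_t(s(u))\rangle=-\beta C_N'(t). \tag{B2}$$

The second identity is the Dirichlet form applied to $s_i$ and $P_ts_i$, summed over $i$. By (10) and the concentration above, $m_t\cdot s(u)/N-C_N(t+u)\to0$ in mean square, locally uniformly in $t$ and $u$.

**Means.** For $y,z$ in the ball and any matrix $G$,

$$\sum_a\nabla\varphi_a(y)^TG\,\nabla\varphi_a(z)=\xi'(y\cdot z/N)\,\mathrm{Tr}\,G+O(\|G\|). \tag{B3}$$

Gaussian integration by parts gives $\mathbb E^*H^0(m_t)=\sum_a\mathbb E^*[\nabla\varphi_a(m_t)\cdot\partial m_t/\partial J_a]$. Inserting (B1)–(B3) and adding the planted term,

$$\frac{\mathbb E^*H(m_t)}N=-\beta\xi(C_N(t))+\beta\int_0^t\xi'(C_N(t+u))\,C_N'(t-u)\,du+o(1). \tag{B4}$$

Next, reversibility gives $C_N'(t)=\mathbb E^*[m_t\cdot(Ls)(x)]/N$. The planted term has zero spherical gradient at $x$, so

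$$(Ls)(x)=-\partial H^0(x)-T(1-1/N)\,x .$$

Integrate by parts in the same way, now with $y=x$ in (B3). The projection orthogonal to $x$ changes (B3) by only $O(\|G\|)$. The result is

$$C_N'(t)=-TC_N(t)-\beta\int_0^t\xi'(C_N(u))\,C_N'(t-u)\,du+o(1).$$

Since $C_N(0)=1$, Gronwall's lemma gives $C_N\to C$ and $C_N'\to C'$ locally uniformly. Equations (B2) and (B4) then yield (18).
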